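# On the Convergence of Leveraging with Inaccurate Base Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rätsch, Mika and Warmuth proved that AdaBoost, Logistic Regression and LS-Boost converge linearly over a finite hypothesis class, provided the minimum is attained and the base learner achieves a fraction $\delta$ of the best edge. The best bounds known in this generality need order $\delta^{-2}$ iterations to halve the error. We show that $\mathcal O(\log^{r-2}(1/\delta))$ iterations suffice, where $r$ is the rank of the class on the sample, and we give a matching lower bound for each of the three methods. We also determine exactly how fast the accuracy of the base learner may decay without destroying convergence. The exponent $r-2$ persists under $\ell_1$ regularization.

## 1 Introduction

A leveraging algorithm minimizes a convex loss by adding one base hypothesis at a time to a linear combination. Finding the best hypothesis is often expensive, so one asks only for a fraction $\delta$ of the best edge, or of the best improvement. The main theorem of Rätsch, Mika and Warmuth [RMW01, Theorem 7] says that this is enough for linear convergence: the error after $T$ iterations is $\mathcal O(2^{-T/\eta})$. We call the infimum of such $\eta$ the *halving time*, and we determine how it depends on $\delta$.

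**Relation to Previous Work.** The analysis in [RMW01] rests on Luo and Tseng [LT92] and gives $\eta=\mathcal O(\delta^{-2})$. Later work clarified the constant and kept the square. Telgarsky [Tel12, Appendix E] loses the factor $\delta^{2}$ in all of his rates. Locatello, Khanna, Tschannen and Jaggi [LKTJ17] obtain the contraction factor $1-\lambda\delta^2$, with the explicit constant $\lambda$ recalled in Section 2.3. The square also appears under $\ell_1$ regularization [KKSJ19]. When the accuracy $\delta_t$ varies with time, such bounds give convergence if $\sum_t\delta_t^2=\infty$ (cf. [BK20]).

The factor $\delta^2$ is correct for a single iteration. We show that over a finite class such slow progress cannot last. If the hypotheses span a space of dimension $r\ge3$ on the sample, then for small $\delta$

$$\eta\le\Big(\frac{C\log(1/\delta)}{r}\Big)^{r-2},$$

where $C$ depends only on the condition number of the loss and on an angle determined by the class (Theorem 4). On well-conditioned problems this is sharp up to the value of $C$, simultaneously in $r$ and $\delta$ (Corollary 7). For varying accuracy it suffices that $\sum_t\delta_t^p=\infty$ for some $p>0$, and for monotone sequences we give a necessary and sufficient condition (Corollary 8). The algorithm is unchanged, and no assumption is added to those of [RMW01].

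The closest ideas come from two other fields. Güntürk and Thao [GT19] proved that in arbitrary products of orthogonal projections onto finitely many subspaces of a Euclidean space, all positive powers of the step lengths are summable. They also bounded the number of long steps. Bauschke and Tung [BT26] extended the summability to polyhedral cones. For the unregularized squared loss, leveraging is such a product, so a polylogarithmic bound for that case can be extracted from [GT19]. Chazelle [Cha18] proved sharp bounds of the same type for averaging systems.

From these works we take the use of small powers of the steps and the splitting into epochs in Section 4. From [Cha18] we also take the geometric weights in the potential, the choice of the power, and the recursive shape of the lower bound. Our main tool is a new potential built from partial minimizations of the loss. It applies to non-quadratic losses and yields the exact exponent.

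Section 2 fixes the setting. Section 3 proves the upper and lower bounds, and Section 4 treats regularized losses.

## 2 Leveraging revisited

### 2.1 The Algorithm

We identify a function with the vector of its values on the sample $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)$. The hypothesis class $\mathcal H\subset\mathbb R^N\setminus\{0\}$ is finite and closed under $h\mapsto-h$. The loss is $\mathrm G(f)=\sum_n \mathrm g(y_n,f(\mathbf x_n))$.

> **Algorithm 1.** Set $f_0=0$. For $t=0,1,\dots$:
>
> (a) Pass the weighting $\mathbf d^t=-\nabla \mathrm G(f_t)$ to the base learner and receive $\hat h_t\in\mathcal H$.
>
> (b) Set $\hat\alpha_t=\operatorname{argmin}_{\alpha\in\mathbb R}\mathrm G(f_t+\alpha\hat h_t)$ and $f_{t+1}=f_t+\hat\alpha_t\hat h_t$.

The *edge* of $h$ is $\langle\mathbf d^t,h\rangle$. AdaBoost, Logistic Regression and LS-Boost use $\mathrm g(y,z)=\exp(-yz)$, $\log(1+\exp(-yz))$ and $\frac12(y-z)^2$, respectively.

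### 2.2 The Optimization Problem

The goal is to minimize $\mathrm G$ over $U=\operatorname{lin}(\mathcal H)$. Let $r=\dim U$. One iteration solves the case $r=1$, so let $r\ge2$. As in [RMW01, Theorem 7], we assume:

- **(A1)** Each $\mathrm g(y_n,\cdot)$ is twice differentiable. On every bounded interval its second derivative lies between two positive constants.
- **(A2)** The minimum of $\mathrm G$ over $U$ is attained.

The three losses above satisfy (A1). We write $\epsilon_t=\mathrm G(f_t)-\min_U\mathrm G$ and $\Delta_t=\epsilon_t-\epsilon_{t+1}$.

### 2.3 Preliminaries

Since $\mathrm G$ is strictly convex and has a minimizer on $U$, the set $\Omega=\{f\in U:\mathrm G(f)\le \mathrm G(0)\}$ is compact. Let $I_n$ be its projection onto the $n$-th coordinate. Let $\mu>0$ and $L$ be lower and upper bounds for the second derivative of $\mathrm g(y_n,\cdot)$ on $I_n$, valid for all $n$, and put $\kappa=L/\mu$.

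Continue each $\mathrm g(y_n,\cdot)$ outside $I_n$ by quadratics of curvature $\mu$, matching values and slopes. This preserves $\mathrm G$ and $\nabla \mathrm G$ on $\Omega$. It therefore changes neither the optimum nor any line search started in $\Omega$. After dividing by $\mu$, we may assume that

$$\mathrm G\text{ is }1\text{-strongly convex on }\mathbb R^N\text{ and }\nabla \mathrm G\text{ is }\kappa\text{-Lipschitz.}\tag{1}$$

Norms are Euclidean unless marked otherwise. A *flat* is a subspace spanned by a subset of $\mathcal H$, and $P_W$ is the orthogonal projection onto $W$. Define

$$\Theta=\min_{w\in U,\,\|w\|=1}\frac{\max_{h\in\mathcal H}\langle w,h\rangle}{\max_{h\in\mathcal H}\|h\|},\qquad \vartheta=\min_{W\text{ flat},\ h\in\mathcal H\setminus W}\frac{\operatorname{dist}(h,W)}{\|h\|}.$$

Both numbers lie in $(0,1]$. Our bounds are expressed through

$$\lambda=\Theta^2/\kappa,\qquad A=4\sqrt\kappa/\vartheta,\qquad K=6\kappa A^2=96\kappa^2/\vartheta^2 .$$

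## 3 Main Result

We first study line searches along arbitrary elements of $\mathcal H$. The base learner enters in Section 3.2.

### 3.1 Coordinate Descent

This subsection uses no property of $\mathrm G$ other than (1). For a flat $W$, let $f_W$ minimize $\mathrm G$ on $f+W$, and define the *partial gap*

$$e_W(f)=\sqrt{2(\mathrm G(f)-\mathrm G(f_W))}.$$

We write $e_h$ and $P_h$ when $W=\mathbb Rh$.

**Lemma 1.** *For every flat $W$:*

1. $\|f-f_W\|\le e_W(f)\le\|P_W\nabla \mathrm G(f)\|\le\sqrt\kappa\,e_W(f)$.
2. *The function $e_W$ is $\kappa$-Lipschitz.*
3. *If $h\in\mathcal H\setminus W$, then $e_{W+\mathbb Rh}\le\frac A2(e_W+e_h)$.*

*Proof.* Part 1 consists of the standard inequalities for a strongly convex smooth function, applied on $f+W$.

For part 2, let $\rho=\|f'-f\|$. The gradient $\nabla \mathrm G(f_W)$ is orthogonal to $W$, so convexity and smoothness give

$$\mathrm G(f'_W)\ge \mathrm G(f_W)+\langle\nabla \mathrm G(f_W),f'-f\rangle,$$

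$$\mathrm G(f')\le \mathrm G(f)+\langle\nabla \mathrm G(f),f'-f\rangle+\tfrac\kappa2\rho^2 .$$

Subtract, and use $\|\nabla \mathrm G(f)-\nabla \mathrm G(f_W)\|\le\kappa e_W(f)$. This yields

$$e_W(f')^2\le e_W(f)^2+2\kappa\rho\, e_W(f)+\kappa\rho^2\le(e_W(f)+\kappa\rho)^2.$$

For part 3, let $w=\nabla \mathrm G(f)$. Write $h/\|h\|=v+au$ with $v\in W$, a unit vector $u\perp W$, and $a\ge\vartheta$. Then $|\langle w,u\rangle|\le(\|P_hw\|+\|P_Ww\|)/\vartheta$. Hence $\|P_{W+\mathbb Rh}w\|\le\frac2\vartheta(\|P_Ww\|+\|P_hw\|)$, and part 1 finishes the proof. □

A *damped step* moves $f$ a fraction $\nu\in[0,1]$ of the way to $f_{\mathbb Rh}$, for some $h\in\mathcal H$. The steps of Algorithm 1 have $\nu=1$. Part (b) below is the key estimate. Part (a) is needed mainly for Section 4.

**Proposition 2.** *(a) Any sequence of damped steps $f_s,\dots,f_T$ in $U$ satisfies*

$$\sum_{t=s}^{T-1}\|f_{t+1}-f_t\|\le2K^r\sqrt{2(\mathrm G(f_s)-\mathrm G(f_T))}.$$

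*(b) Let $p\in(0,1]$ and $Q=K/p$. Whatever hypotheses Algorithm 1 receives, for $1\le s\le T$ we have*

$$\sum_{t=s}^{T-1}\Delta_t^{p/2}\le Q^{r-1}\big(\epsilon_s^{p/2}-\epsilon_T^{p/2}\big)+2Q^{r-2}\epsilon_s^{p/2}.\tag{2}$$

*Proof.* We prove both parts together. For (a), put $p=1$ and $Q=K$, and replace $e_U(f)$ by $\sqrt{2(\mathrm G(f)-\mathrm G(f_T))}$ at the points of the sequence. This can only lower $e_U$, so Lemma 1(3) remains true. Lemma 1(2) will be used only for $W\ne U$.

Define

$$\psi_k(f)=\min_{W\text{ flat},\ \dim W\ge k}A^{k-\dim W}e_W(f),\qquad\Phi(f)=\sum_{k=1}^rQ^k\psi_k(f)^p .$$

Note that $\psi_k\le\psi_r=e_U$.

Consider a step from $f$ to $f'\ne f$ along $h$, with length $\rho$ and decrease $\Delta>0$. Gaps without an argument are evaluated at $f$. Put $D=2\Delta e_h^{p-2}$. Lemma 1(1) gives $\rho\le\nu e_h$, and convexity gives $2\Delta\ge\nu e_h^2$. Since $p=1$ or $\nu=1$, it follows that $\rho^p\le D$.

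*The level of the step.* Choose flats $W_1,\dots,W_r$ attaining $\psi_1(f),\dots,\psi_r(f)$. If $\dim W_i>i$, then $W_i$ also attains $\psi_{i+1}(f)$, and in that case we choose $W_{i+1}=W_i$. Put $W_0=\{0\}$, and let $k$ be the largest index with $h\notin W_k$.

Then $k<r$ and $W_{k+1}\neq W_k$. By our choice, $\dim W_k=k$, and $\dim W_i\le k$ for all $i\le k$.

Let $W'=W_k+\mathbb Rh$. We have $e_{W_k}\le e_{W'}/A$, by minimality if $k\ge1$ and trivially if $k=0$. Lemma 1(3) now gives $e_{W'}\le\frac12e_{W'}+\frac A2e_h$, that is, $e_{W'}\le Ae_h$.

Let $W=W_{k+1}$ and $l=\dim W>k$. Then $W_l=W$. Minimality gives $A^{k+1-l}e_W\le e_{W'}$, so

$$\psi_l(f)=e_W\le A^{l-k}e_h.\tag{3}$$

*Terms above the level.* For $i>k$ we have $h\in W_i$. The step lowers $e_{W_i}^2$ by exactly $2\Delta$, so $\psi_i$ does not increase. For $i=l$, concavity and (3) give

$$\psi_l(f)^p-\psi_l(f')^p\ge e_W^p-(e_W^2-2\Delta)^{p/2}\ge p\Delta e_W^{p-2}\ge\tfrac p2A^{-2(l-k)}D .$$

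Since $Q/A^2=6\kappa/p$, the $l$-th term of $\Phi$ falls by at least $3\kappa Q^kD$.

*The remaining terms.* For $1\le i\le k$, Lemma 1(2) gives $\psi_i(f')\le\psi_i(f)+\kappa\rho$. Thus $\psi_i^p$ grows by at most $(\kappa\rho)^p\le\kappa D$. Together these terms of $\Phi$ grow by at most $2\kappa Q^kD$. We conclude that

$$\Phi(f)-\Phi(f')\ge Q^kD.\tag{4}$$

For (a), sum (4), using $Q^kD\ge\rho$ and $\Phi\le2K^re_U$.

For (b), the preceding line search gives $e_{\hat h_{t-1}}(f_t)=0$ for $t\ge1$. Hence $\psi_1(f_t)=0$ and $e_{W_1}=0$. A step with $\Delta>0$ must then have $h\notin W_1$, so $k\ge1$. Moreover $D=(2\Delta)^{p/2}$. Summing (4) gives

$$Q\sum_{t=s}^{T-1}(2\Delta_t)^{p/2}\le Q^r\big((2\epsilon_s)^{p/2}-(2\epsilon_T)^{p/2}\big)+2Q^{r-1}(2\epsilon_s)^{p/2},$$

which is (2). □

### 3.2 Leveraging and the Base Learner

We use the two conditions of [RMW01, Definition 5], and allow the accuracy to vary with time.

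**Definition 3 ($\delta$-Optimality).** Let $\delta\in[0,1]$. The hypothesis $\hat h_t$ is *$\delta$-optimal* if one of the following holds:

1. Its edge is at least $\delta$ times the largest edge in $\mathcal H$.
2. $\Delta_t$ is at least $\delta$ times the largest decrease that a line search along an element of $\mathcal H$ can achieve from $f_t$.

Every hypothesis is $0$-optimal.

**Theorem 4.** *Assume (A1) and (A2), and let $\hat h_t$ be $\delta_t$-optimal for each $t$. Then for all $T$ and all $p\in(0,1]$,*

$$\epsilon_T\le2^{1-S_T}\epsilon_0,\qquad\text{where}\quad S_T=\frac{p^{r-2}}{K^{r-1}}\sum_{t<T}\big(\delta_t\sqrt\lambda\big)^p .\tag{5}$$

*In particular, if $\delta_t=\delta>0$ for all $t$, then $\epsilon_T\le2^{1-T/\eta}\epsilon_0$, where $\eta=K$ for $r=2$ and*

$$\eta=K\left[3K\left(1+\frac{\ln(1/(\delta\sqrt\lambda))}{r-2}\right)\right]^{r-2}\quad\text{for }r\ge3.\tag{6}$$

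*Proof.* Put $\sigma_t=\delta_t\sqrt\lambda\le1$. We start from the known one-step bound

$$\Delta_t\ge\sigma_t^2\epsilon_t.\tag{7}$$

Under the edge condition, $\|P_{\hat h_t}\mathbf d^t\|\ge\delta_t\Theta\|P_U\mathbf d^t\|$, and (7) follows from Lemma 1(1). In particular, the best available decrease is at least $\lambda\epsilon_t$. The improvement condition therefore gives $\Delta_t\ge\delta_t\lambda\epsilon_t$, which also implies (7).

We may assume $\epsilon_T>0$. Cut $\{0,\dots,T-1\}$ into consecutive blocks. A block that starts at $s$ ends at the first $t$ with $\epsilon_{t+1}<\epsilon_s/2$, or at $T-1$ if there is none.

Fix a block $\{s,\dots,t\}$ and let $s'=\max(s,1)$. Suppose $t>s'$. We have $\epsilon_t\ge\epsilon_{s'}/2$ and $1-2^{-p/2}\le p/2$. Thus (7) and (2) give

$$\frac{\epsilon_{s'}^{p/2}}{\sqrt2}\sum_{i=s'}^{t-1}\sigma_i^p\le\sum_{i=s'}^{t-1}\Delta_i^{p/2}\le\Big(\frac K2+2\Big)Q^{r-2}\epsilon_{s'}^{p/2}.$$

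In every case at most two indices of the block lie outside $\{s',\dots,t-1\}$. Since $K\ge96$, the sum of $\sigma_i^p$ over the block is at most

$$\sqrt2\,(K/2+2)Q^{r-2}+2\le KQ^{r-2}.$$

There are therefore at least $S_T$ blocks. Each block except possibly the last halves the error, which proves (5).

For constant $\delta$, put $\Lambda=\ln(1/(\delta\sqrt\lambda))$. Then $T/S_T=K(K/p)^{r-2}\exp(p\Lambda)$. For $r=2$, let $p\to0$. For $r\ge3$, take $1/p=1+\Lambda/(r-2)$, so that $\exp(p\Lambda)\le3^{r-2}$. □

The theorem applies to AdaBoost, Logistic Regression and LS-Boost whenever (A2) holds. Boundedness of the coefficients, which is assumed in [RMW01], is not needed: Proposition 2(a) gives $\sum_{t\ge T}|\hat\alpha_t|=\mathcal O(\sqrt{\epsilon_T})$.

As an example of (5), let $\delta_t=(t+1)^{-b}$ for any fixed $b>0$. Taking $p$ small gives $\epsilon_T\le\exp(-T^{1-o(1)})$. The bound (7) alone does not even give convergence when $b>1/2$.

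### 3.3 A Matching Lower Bound

Let $y\in\{\pm1\}$ and $\mathrm g(y,z)=\phi(yz)$, where $\phi\in C^2$, $\phi''>0$ and $\phi'(0)\ne0$. This covers the three losses of Section 2.1. Fix $r\ge3$.

**The hypotheses.** On $\mathcal X=\{\pm1\}\times\{1,2,3,4\}^{r-1}$, put $h_1(\mathbf x)=x_1$. For $k\ge2$, put $h_k(\mathbf x)=-h_{k-1}(\mathbf x)$ if $x_k=1$, and $h_k(\mathbf x)=h_{k-1}(\mathbf x)$ otherwise. Let $\mathcal H=\{\pm h_1,\dots,\pm h_r\}$.

The average of $h_ih_j$ over $\mathcal X$ is $M_{ij}=2^{-|i-j|}$. The eigenvalues of $M$ are at least $1/3$, the minimum of its Toeplitz symbol $3/(5-4\cos\theta)$.

**The sample.** Put $\zeta=2h_r-h_{r-1}$, and let $R$ be a large integer. Each $\mathbf x$ occurs $R+\zeta(\mathbf x)$ times with label $+1$ and $R-\zeta(\mathbf x)$ times with label $-1$. Define

$$\mathrm F(\boldsymbol\alpha)=\frac{\mathrm G(\sum_i\alpha_ih_i)}{N\phi''(0)},\qquad q=\nabla \mathrm F .$$

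The edges are a fixed multiple of $\pm q_i$. At the origin, $q_i$ is proportional to $(2M_{ri}-M_{r-1,i})/R$. Hence $q_i(0)=0$ for $i<r$, while $q_r(0)$ is nonzero and of order $1/R$.

Let $\xi=1/(8000r)$. On a ball around $0$ whose radius does not depend on $R$, all the values $\phi''(yf(\mathbf x))/\phi''(0)$ lie within $\xi$ of $1$. On this ball $\mathrm F$ is $\frac14$-strongly convex, and each entry of its Hessian is within $\xi$ of that of $M$. For large $R$ we have $\mathrm F>\mathrm F(0)$ on the boundary, so the ball contains the level set $\{\mathrm F\le \mathrm F(0)\}$. All points considered below lie in this level set.

It follows that (A2) holds and $\kappa\le2$. The eigenvalue bound gives $\vartheta^2\ge1/3$ and $\Theta^2\ge1/(3r)$. Thus

$$K\le1152,\qquad\lambda\ge\frac1{6r}.\tag{8}$$

The Hessian bounds also give

$$\tfrac13\max_i q_i^2\le \mathrm F-\min \mathrm F\le2\|q\|^2.\tag{9}$$

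**The base learner.** Fix a threshold $\tau>0$. The *lazy rule* selects the smallest $i$ with $|q_i|\ge\tau$. A *$k$-round* is one step on $h_k$, followed by lazy steps until $|q_i|<\tau$ for all $i<k$. Signs are always chosen to make the edge positive. A round is finite, because each lazy step lowers $\mathrm F$ by at least $\tau^2/3$.

**Lemma 5.** *Let $k\ge2$. Suppose a $k$-round starts with $X:=|q_k|\ge100\tau$ and with $|q_i|\le X/100$ for all $i<k$. Then it ends with $|q_k|\ge X/5$. If $X\ge100\cdot5^{m+1}\tau$ for an integer $m\ge0$, then the round has at least $\binom m{k-2}$ steps.*

*Proof.* Let $v$ be the change in $\boldsymbol\alpha$ since the start of the round. It is supported on $\{1,\dots,k\}$ and does not increase $\mathrm F$. Strong convexity gives $\|v\|\le8\sqrt r X$, so $\|v\|_1\le8rX$. The change in each $q_i$ therefore equals $(Mv)_i$, up to an error of at most $\xi\|v\|_1\le0.001X$.

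The first step makes $q_k$ zero, and $v_k$ stays fixed afterwards. Hence $0.999X\le|v_k|\le1.001X$.

Consider the first moment after this step at which $|q_i|<\tau$ for all $i<k-1$. At that moment $v_{k-1}=0$. For $k\ge3$ we then have $(Mv)_{k-1}-\frac12(Mv)_{k-2}=\frac38v_k$, and for $k=2$ we have $(Mv)_1=\frac12v_2$. The initial values of $q_{k-1}$ and $q_{k-2}$, and the current value of $q_{k-2}$, are at most $0.01X$ in absolute value. In both cases

$$|q_{k-1}|\ge(\tfrac38\cdot0.999-0.02-0.002)X\ge X/5.\tag{10}$$

At the end of the round, use $(Mv)_k-\frac12(Mv)_{k-1}=\frac34v_k$. The initial and final values of $|q_{k-1}|$ are at most $0.01X$, so

$$|q_k|\ge(1-\tfrac34\cdot1.001-0.01-0.002)X\ge X/5.\tag{11}$$

To count steps, consider the points with $|q_i|<\tau$ for $i<k$ and $|q_k|\ge100\cdot5^m\tau$. Let $n(k,m)$ be the least number of lazy steps that leads from such a point to $|q_1|,\dots,|q_k|<\tau$. Clearly $n(1,m)\ge1$.

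For $k\ge2$ and $m\ge1$, the lazy rule begins with a $k$-round. So (10) and (11) give

$$n(k,m)\ge n(k-1,m-1)+n(k,m-1).$$

By induction, $n(k,m)\ge\binom m{k-1}$. By (10), the round in the statement contains at least $n(k-1,m)$ steps. □

**Theorem 6.** *In the problem above, let $m\ge r-2$ be an integer and let $\delta\le5^{-m-5}$. There is a base learner that satisfies the edge condition of Definition 3 and for which*

$$\epsilon_T\ge\frac{\epsilon_0}{150}\cdot25^{-T/\binom m{r-2}}\quad\text{for all }T.$$

*Proof.* The run is a succession of $r$-rounds, numbered $j=0,1,\dots$. If round $j$ starts with $|q_r|=X_j$, it uses the threshold $\tau_j=X_j/(100\cdot5^{m+1})$.

Lemma 5 applies to round $0$. If it applies to round $j$, then $X_{j+1}\ge X_j/5$. Round $j+1$ then starts with $|q_i|<\tau_j\le X_{j+1}/(100\cdot5^m)$ for $i<r$. So the lemma applies to every round.

Since $r-1\le25^m$, round $j$ starts with $\|q\|^2\le1.001X_j^2$. By (9), $\max_i|q_i|\le3X_j$ throughout the round. Every selected coordinate has $|q_i|\ge\tau_j\ge3\delta X_j$, so the edge condition holds. The weightings met in the run are distinct, so these choices define a base learner. On all other weightings it returns a best hypothesis.

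Each round has at least $\binom m{r-2}$ steps. By (9), the error at the start of round $j$ is at least $25^{-j}\epsilon_0/6$. Take $j=\lceil T/\binom m{r-2}\rceil$. □

**Corollary 7.** *There are absolute constants $c,C>0$ with the following property. Fix one of the three losses, let $r\ge3$, and let $0<\delta\le5^{-r-3}$. Let $\eta^*$ be the supremum of the halving time over all problems of rank $r$ satisfying (A2) and (8), and over all $\delta$-optimal base learners. Then*

$$\Big(\frac{c\ln(1/\delta)}r\Big)^{r-2}\le\eta^*\le\Big(\frac{C\ln(1/\delta)}r\Big)^{r-2}.$$

*Proof.* The upper bound follows from (6) and (8). For the lower bound, take $m=\lfloor\log_5(1/\delta)\rfloor-5\ge r-2$. Theorem 6 gives

$$\eta^*\ge\frac15\binom m{r-2}\ge\Big(\frac m{5(r-2)}\Big)^{r-2},$$

and $7m\ge\log_5(1/\delta)$. □

On these problems, $\eta^*=\delta^{-o(1)}$ when $r=o(\log(1/\delta))$, whereas $\eta^*$ is at least a fixed power of $1/\delta$ when $r-2=\lfloor m/2\rfloor$.

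We can now say exactly how weak a base learner may become.

**Corollary 8.** *For a nonincreasing sequence $\delta_t\in(0,1]$, the following are equivalent.*

1. *For every problem satisfying (A1) and (A2), every run in which $\hat h_t$ is $\delta_t$-optimal for all large $t$ has $\epsilon_t\to0$.*
2. *For every $a>0$, the inequality $\delta_t\ge\exp(-t^a)$ holds for infinitely many $t$.*

*Proof.* Assume statement 2. Choose arbitrarily large $T$ with $\delta_T\ge\exp(-T^{1/r})$, and put $p=T^{-1/r}$. In (5), all but a fixed number of the summands are at least $\sqrt\lambda/3$. Hence $S_T$ is at least a constant times $T^{2/r}$. Since $\epsilon_t$ is nonincreasing, it tends to zero.

Conversely, suppose $\delta_t<\exp(-t^a)$ for all large $t$. Choose $r$ with $a(r-2)>1$, and any of the three losses. Repeat the run of Theorem 6, but use $m=j$ in round $j$. Lemma 5 applies to every round as before.

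An iteration $t$ in round $j\ge1$ satisfies $t\ge\binom{j-1}{r-2}$, so $j=\mathcal O(t^{1/(r-2)})=o(t^a)$. Its edge is at least a constant times $25^{-j}$.

Now add a new point three times, with labels $+1,+1,-1$, and let $h_1,\dots,h_r$ vanish there. Add the indicator of this point and its negative to $\mathcal H$. The minimum is still attained, and all edges remain bounded along the run. So the run is $\delta_t$-optimal for large $t$. It never uses the new hypothesis, whose optimal coefficient is nonzero. Hence $\epsilon_t\not\to0$. □

**Remark 9.** Finiteness of $\mathcal H$ is essential. Take the squared loss, and let $\mathcal H$ be the unit circle in $\mathbb R^2$. A learner that achieves exactly the fraction $\delta$ of the best edge has $\epsilon_{t+1}=(1-\delta^2)\epsilon_t$.

Nor can (A2) be replaced by separability. Run AdaBoost on three positive examples with the hypotheses $(1,-1,1)$, $(-1,1,1)$, $(1,1,-1)$ and their negatives. The loss starts at $3$ and has infimum $0$. Alternating between the first two hypotheses, as in Schapire's example (see [MRS13]), keeps the loss above $2$. The normalized edges are $\frac13,\frac12,\frac13,\frac14,\frac15,\dots$, and no normalized edge exceeds $1$. For $\delta\le\frac13$, the first $\lfloor1/\delta\rfloor$ of these choices are therefore $\delta$-optimal.

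## 4 Regularized Leveraging

We now consider the general problem of [LT92] and [RMW01, Theorem 1]:

$$\min_{\boldsymbol\alpha\in\mathcal S}\mathrm F(\boldsymbol\alpha),\qquad \mathrm F(\boldsymbol\alpha)=\mathrm G(H\boldsymbol\alpha)+\mathbf c^\top\boldsymbol\alpha,\qquad\mathcal S=\prod_{j=1}^J[a_j,b_j].\tag{12}$$

The bounds $a_j<b_j$ may be infinite. The matrix $H$ has nonzero columns $h_1,\dots,h_J$ and rank $r\ge2$. We assume (A1) and the existence of a solution $\boldsymbol\alpha^*$. Starting at $\boldsymbol\alpha^0\in\mathcal S$, iteration $t$ minimizes $\mathrm F$ over one coordinate $j_t$ within its interval. The symbols $\epsilon_t$ and $\Delta_t$ now refer to $\mathrm F$.

Let $\omega_j=|\partial_j\mathrm F|$ if $\alpha_j$ can be moved against the sign of $\partial_j\mathrm F$, and $\omega_j=0$ otherwise. The choice $j_t$ is *$\delta$-optimal* if $\omega_{j_t}\ge\delta\max_j\omega_j$, or if it achieves a fraction $\delta$ of the best decrease.

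The $\ell_1$ penalty $\gamma$ corresponds to $\mathcal S=\mathbb R_+^J$ and $\mathbf c=\gamma\mathbf 1$. The first rule is then condition (18) of [RMW01]. Their Algorithm 2 meets it if the returned edge minus $\gamma$ is at least $\delta$ times the best edge minus $\gamma$, whenever the latter difference is positive. The shift by $\gamma$ is needed, because a hypothesis with edge exactly $\gamma$ makes no progress.

With $f=H\boldsymbol\alpha$ and $f^*=H\boldsymbol\alpha^*$, we have

$$\mathrm F(\boldsymbol\alpha)-\mathrm F(\boldsymbol\alpha^*)=\big[\mathrm G(f)-\mathrm G(f^*)-\langle\nabla \mathrm G(f^*),f-f^*\rangle\big]+\langle\nabla \mathrm F(\boldsymbol\alpha^*),\boldsymbol\alpha-\boldsymbol\alpha^*\rangle.\tag{13}$$

Both terms are nonnegative on $\mathcal S$. Hence $f$ is bounded on the initial level set, and we may again assume (1). Below, $C$ denotes constants that depend only on the problem and on $\boldsymbol\alpha^0$. They do not depend on $p$, on $\delta$, or on the chosen coordinates.

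**Proposition 10.** *For every choice of coordinates, all $s$ and all $p\in(0,1]$,*

$$\sum_{t\ge s}\Delta_t^{p/2}\le Cp^{-(r-1)}\epsilon_s^{p/2}.$$

*Proof.* Discard the steps that do not move. Call a step *free* if $\partial_{j_t}\mathrm F=0$ afterwards, and *blocked* otherwise. A blocked step ends at an endpoint of its interval. Strong convexity gives $\|f_{t+1}-f_t\|\le\sqrt{2\Delta_t}$ for every step.

A *window* is a finite stretch of consecutive steps. Its length is $\sum\|f_{t+1}-f_t\|$, and $E$ denotes its total decrease. Let $B$ be the set of coordinates that have a free step in the window. The *rank* of the window is the dimension of $V=\operatorname{lin}\{h_j:j\in B\}$.

*Step 1: short windows.* Choose $\rho_0>0$ so small that:

- $\rho_0<\|h_j\|(b_j-a_j)$ for all $j$.
- For any set $B$ of coordinates, if some $w$ satisfies $|\langle w,h_j\rangle+c_j|\le\kappa\|h_j\|\rho_0$ for all $j\in B$, then some $w_B$ satisfies $c_j=\langle w_B,h_j\rangle$ for all $j\in B$.

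The second requirement can be met because there are finitely many sets $B$, and linear subspaces are closed.

Consider a window of length at most $\rho_0$. No step in it crosses a whole interval. Hence two blocked steps on one coordinate are separated by a free step on that coordinate. So at most $J$ steps use coordinates outside $B$. Removing them leaves at most $J+1$ *pieces*.

Each $\partial_j\mathrm F$ with $j\in B$ vanishes somewhere in the window. Taking for $w$ the gradient of $\mathrm G$ at the start of the window shows that $w_B$ exists. On each piece, $\mathrm F$ differs by a constant from $\tilde{\mathrm G}=\mathrm G+\langle w_B,\cdot\rangle$. This function satisfies (1), and the steps of the piece are damped steps for it. By Proposition 2(a), the window has length at most $C_0\sqrt E$, for a constant $C_0$.

Choose $E_0>0$ with $(C_0+\sqrt2)\sqrt{E_0}\le\rho_0$, and call a window *short* if $E\le E_0$. Induction on the number of steps shows that a short window has length at most $\rho_0$. So all of the above applies to it.

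*Step 2: induction on the rank.* We claim that for $k\ge1$, a short window of rank at most $k$ satisfies

$$\sum\Delta_t^{p/2}\le C_k\,p^{-(k-1)}E^{p/2}.\tag{14}$$

It suffices to bound the contribution of one piece. For $k=1$ the piece stays on a line, so a free step must be its last step. It therefore has at most $J+1$ steps, and (14) follows.

Now let the rank be $k\ge2$. Cut the piece into *epochs*, ending an epoch as soon as the columns of its free steps span $V$. The last epoch may be unfinished. Without its final step, an epoch is a short window of rank less than $k$. If $E_i$ is the decrease in epoch $i$, this epoch contributes at most $(C_{k-1}+1)p^{-(k-2)}E_i^{p/2}$.

At the start of a finished epoch, we have $|\langle\nabla\tilde{\mathrm G},h_j\rangle|\le\kappa\|h_j\|C_0\sqrt{E_i}$ for a set of columns that spans $V$. There are finitely many such sets, so $\|P_V\nabla\tilde{\mathrm G}\|^2\le CE_i$ at that point.

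The rest of the piece moves parallel to $V$. By Lemma 1(1), the remaining decrease $R_i=\sum_{i'\ge i}E_{i'}$ is at most $CE_i$. Thus $R_{i+1}\le(1-1/C)R_i$, and

$$\sum_iE_i^{p/2}\le\frac{E^{p/2}}{1-(1-1/C)^{p/2}}\le\frac{2C}pE^{p/2}.$$

This proves (14).

*Step 3: the whole run.* Any finite part of the run after time $s$ splits into at most $\epsilon_0/E_0+1$ short windows, each followed by at most one further step. Every decrease involved is at most $\epsilon_s$. Now apply (14) with $k=r$. □

**Theorem 11.** *Suppose every $j_t$ is $\delta$-optimal for some $\delta\in(0,1]$, and put $\Lambda=1+\ln(1/\delta)$. For $0<\epsilon\le\epsilon_0$, we have $\epsilon_T\le\epsilon$ as soon as*

$$T\ge C\Lambda^{r-2}\big(\Lambda+\ln(\epsilon_0/\epsilon)\big).$$

*Proof.* By (13), the solution set is the polyhedron

$$\{\boldsymbol\alpha\in\mathcal S:H\boldsymbol\alpha=f^*,\ \langle\nabla \mathrm F(\boldsymbol\alpha^*),\boldsymbol\alpha-\boldsymbol\alpha^*\rangle=0\}.$$

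Also by (13), $\boldsymbol\alpha^t$ violates these equations by at most $\sqrt{2\epsilon_t}$ and $\epsilon_t$, respectively. Hoffman's theorem [Hof52] states that the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. Since $\epsilon_t\le\epsilon_0$, there is a solution $\boldsymbol\alpha^t+v$ with $\|v\|\le C\sqrt{\epsilon_t}$.

Assume $\epsilon_t>0$. By convexity, some $j$ has $-v_j\partial_j\mathrm F\ge\epsilon_t/J$. Hence $\omega_j\ge\sqrt{\epsilon_t}/C$. Moving $\alpha_j$ by $\theta v_j$ is feasible for $\theta\in[0,1]$, and lowers $\mathrm F$ by at least $\theta\epsilon_t/J-C\theta^2\epsilon_t$. So the best decrease is at least $\epsilon_t/C$.

Under either rule, it follows that every step moves, and that every free step has $\Delta_t\ge\delta^2\epsilon_t/C$.

Consider a blocked step. Either it is the first step on its coordinate, or the previous step on that coordinate was free, or it crosses the whole interval. In the last case it lowers $\mathrm F$ by at least a fixed amount, which can happen only boundedly often. So at least $T/2-C$ of the first $T$ steps are free.

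Take $p=1/\Lambda$, so that $\delta^p\ge1/3$. If $n$ free steps lie between times $s$ and $s'$, Proposition 10 gives

$$n\,\epsilon_{s'}^{p/2}\le C\Lambda^{r-1}\epsilon_s^{p/2}.$$

Thus every $\lceil3C\Lambda^{r-1}\rceil$ free steps divide the error by at least $3^{2/p}=9^\Lambda$. The theorem follows. □

The halving time for (12) is therefore $\mathcal O(\log^{r-2}(1/\delta))$ as $\delta\to0$. The problem of Theorem 6 is an instance of (12), so the exponent cannot be lowered in this generality.

## 5 Conclusion

Under the assumptions of [RMW01], a base learner of accuracy $\delta$ slows leveraging down by a factor of order $\log^{r-2}(1/\delta)$ in the worst case, in place of the earlier bound $\delta^{-2}$. The exponent is exact for AdaBoost, Logistic Regression and LS-Boost, and the upper bound extends to $\ell_1$ penalties and box constraints.

The gain concerns small or decaying accuracy. The constant in (6) is exponential in $r$, and $K$ can be large, so for moderate $\delta$ the bound $1/(\lambda\delta^2)$ remains the better one. Corollary 7 shows that a restriction of this kind is unavoidable. We have not determined the sharp dependence on $\delta$ when the minimum is not attained. By Remark 9, the number of iterations needed to halve the error is then no longer polylogarithmic in general.
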